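# The coverage probability of confidence intervals in randomized experiments after covariate selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a randomized experiment on $n$ units with response $Y=\mu+Z\theta+\varepsilon$, where $Z$ codes the treatments, $\theta$ has fixed dimension and $\mu$ is an unknown covariate effect. Suppose that covariates are chosen by minimizing a criterion such as AIC, and that the usual $t$ interval is then computed from the same data. For a fixed design, this naive interval can have very poor coverage. We find its coverage over the randomization, for coin tossing, permuted blocks and complete randomization.

For two treatments, normal errors and a correct full model with $s$ arbitrary covariates, the coverage after all-subsets AIC is within $C(s+1)/n$ of nominal for all parameter values. For independent errors with smooth densities, we treat least squares over any class with metric entropy $o(n)$, with any penalty of size $o(n)$. The resulting estimator of $\theta$ is first-order equivalent to one whose covariate adjustment is chosen with $\theta$ known. Sample splitting, convexity and rates of convergence are not needed. Hence the naive interval has the correct limiting coverage after a search of $e^{o(n)}$ models of dimension $o(n)$, if the errors have a common variance and some model is nearly correct. For two completely randomized treatments and a Lindeberg-type condition, all of the models may be wrong.

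Examples show that the order $s/n$ cannot be improved. They also show that the coverage can tend to zero when $\sqrt n\ll s\ll n$, if one conditions on the assignment or selects among $s$ departures from parallelism.

*Keywords:* analysis of covariance, AIC, naive confidence interval, preliminary F test, randomization, test for parallelism.

## 1. Introduction

Consider the model
$$Y=\mu+Z\theta+\varepsilon, \tag{1}$$
where $Y$ is an $n$-vector of responses, $\mu$ is an unknown nonrandom $n$-vector and $\varepsilon$ is a vector of errors. The $n\times q$ matrix $Z$ is produced by randomization, independently of $\varepsilon$, and $q$ is fixed. The parameter of interest is $a^T\theta$, for a specified $a\ne0$. In an analysis of covariance, $\mu$ is modelled by covariates, and the data are often used to decide which covariates to keep. The naive $1-\alpha$ confidence interval is the usual interval for the model so chosen.

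For a fixed design, this interval is known to be unreliable. Kabaila and Farchione (2010) compute its minimum coverage probability after a preliminary F test, and give an analysis of covariance in which a nominal 0.95 interval has minimum coverage 0.0846. Kabaila (2005), Kabaila and Leeb (2006) and Kabaila and Giri (2009) give upper bounds on the minimum coverage after selection by AIC-type criteria. These results identify situations in which the interval fails. Our aim is to find out when it can be trusted after a large search, and how much protection randomization gives.

For a bounded number of covariates, randomization makes the treatments nearly orthogonal to every candidate model, and selection is asymptotically harmless. When the number of covariates grows, arguments that bound the error simultaneously over all models stop at about $\sqrt n$ covariates. Conditions of this order appear in Bloniarz et al. (2016) and in Van Lancker, Díaz and Vansteelandt (2024). The latter authors conjecture that their condition is not necessary. Known ways past it use sample splitting or Gaussian covariates (Wager et al., 2016), convex penalties with a Gaussian design (Bellec and Zhang, 2023), or stability together with a rate of convergence (Chen, Syrgkanis and Austern, 2022). Best subset selection is nonconvex and discontinuous in the data, and we allow arbitrary covariates.

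In Section 3 we show that, in model (1) with smooth errors, the limit is $n$ rather than $\sqrt n$. Theorem 1 is a finite-sample bound for normal errors. Theorem 2 covers non-normal errors, misspecified models, more covariates than observations and nonlinear adjustments. It requires an entropy condition of Glivenko–Cantelli type, where the usual argument without sample splitting requires one of Donsker type.

In Section 4 we apply these results to the analysis of covariance and show where they stop. In particular, randomization does not give the same protection to selection among departures from parallelism.

## 2. Description of the design and the naive confidence interval

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the $N(0,1)$ distribution function and $\zeta=\Phi^{-1}(1-\alpha/2)$. Covariates are treated as fixed. Unless stated otherwise, probabilities refer to both $Z$ and $\varepsilon$.

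**Condition R.** The units are partitioned into blocks of size at most $B$. The parts of $Z$ belonging to different blocks are independent, $E(Z)=0$ and $|Z_{ij}|\le B$. The partition may be random and independent of $\varepsilon$, in which case these properties hold conditionally on it.

With centred treatment codes, this covers coin tossing, matched pairs and permuted blocks. It also covers complete randomization in fixed ratios, which is permuted-block randomization with a uniformly random partition. Some of the $q$ columns may be products of a treatment code with a bounded covariate. By Hoeffding's lemma, each column $Z_j$ satisfies
$$E\exp(v^TZ_j)\le\exp(B^3\|v\|^2/2)\quad\text{for all }v\in\mathbb R^n. \tag{2}$$

The candidate models for $\mu$ are nonrandom subspaces $L_M$, indexed by a finite set $\mathcal M$. Let $P_M$ be the projection onto $L_M$. Let $\mathrm{RSS}_M$ be the residual sum of squares from the regression of $Y$ on $L_M$ and $Z$. The selected model $\hat M$ minimizes
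$$n\log \mathrm{RSS}_M+\mathrm{pen}(M),$$
where the penalty is nonrandom. Define $D=\max\mathrm{pen}-\min\mathrm{pen}$.

AIC and BIC have $\mathrm{pen}(M)=2\dim L_M$ and $\mathrm{pen}(M)=(\log n)\dim L_M$. A preliminary F test with $(s,m)$ degrees of freedom and critical value $\ell$ is the case of two nested models with $D=n\log(1+s\ell/m)$.

Let $\hat\theta$ be the least squares estimator in model $\hat M$, and let $m_M=n-\dim L_M-q$. Let $t(m)$ be the $1-\alpha/2$ quantile of the $t_m$ distribution. The naive interval is
$$J=\Big[a^T\hat\theta\pm t(m_{\hat M})\sqrt{\mathrm{RSS}_{\hat M}/m_{\hat M}}\,\sqrt{a^T\{Z^T(I-P_{\hat M})Z\}^{-1}a}\Big].$$
It may be defined arbitrarily when this expression is undefined.

We also consider a more general estimator. Let $\mathcal F\subset\mathbb R^n$ be a nonrandom set, with nonrandom weights $c(f)\in(0,1]$ and penalties $p(f)\ge0$. Let $(\hat\theta,\hat f)$ minimize
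$$c(f)\|Y-Z\theta-f\|^2+p(f)\quad\text{over }\theta\in\mathbb R^q,\ f\in\mathcal F. \tag{3}$$
Let $f(y)$ minimize $c(f)\|y-f\|^2+p(f)$ over $\mathcal F$. We assume that these minima are attained and that the minimizers are chosen measurably.

Model selection is a special case of (3). Put $c_M=\exp\{(\mathrm{pen}(M)-\max\mathrm{pen})/n\}$, and take $\mathcal F=\bigcup_M L_M$, $c(f)=\min\{c_M:f\in L_M\}$ and $p=0$.

## 3. The coverage probability of the naive confidence interval

Our first result is for the normal linear model. In it, $q=1$ and $a=1$.

**Theorem 1.** *Suppose that Condition R holds, $\|Z\|^2=n$ and $\varepsilon\sim N(0,\sigma^2I_n)$. Suppose that one candidate $L$, of dimension $d\ge1$, contains all of the others. Then, for all $\mu\in L$, $\theta$ and $\sigma>0$,*
$$\big|P(\theta\in J)-(1-\alpha)\big|\le C\,\frac{d+D}{n},$$
*where $C$ depends only on $\alpha$ and $B$.*

The proof is given in Appendix A. The bound does not involve the number of models, the collinearity or leverages of the covariates, or the regression coefficients.

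For the second result we consider a sequence of problems with $n\to\infty$ and $B$ fixed. All other ingredients may depend on $n$.

**Condition E.** The $\varepsilon_i$ are independent, with mean zero, variances bounded away from zero and positive densities $\pi_i$. With
$$\Psi_i(x)=\sup_{0<|h|\le1}\frac{|\log\pi_i(x+h)-\log\pi_i(x)|}{|h|},$$
the variables $\varepsilon_i^2+\Psi_i(\varepsilon_i)^2$ are uniformly integrable over $i$ and $n$.

This holds for a fixed normal, logistic or Laplace distribution, and for a $t$ distribution with more than two degrees of freedom.

**Condition F.** For some $\delta_n\to0$, we have $c(f)\ge1-\delta_n$ and $p(f)\le n\delta_n$ on $\mathcal F$. Also $\Delta=\inf_{\mathcal F}\|f-\mu\|^2$ is $O(n)$. For each $\eta>0$, the set
$$\big\{(f-\mu)/\max(\sqrt n,\|f-\mu\|):f\in\mathcal F\big\}$$
can be covered by $e^{o(n)}$ balls of radius $\eta$.

For example, the covering condition holds for a Hölder ball of any positive smoothness on a cube of any fixed dimension.

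Define $Y^0=\mu+\varepsilon$ and $r^0=Y^0-f(Y^0)$. Thus $r^0$ is the residual vector that would be obtained if $\theta$ were known. It is independent of $Z$. The main result is as follows.

**Theorem 2.** *Suppose that Conditions R, E and F hold. Suppose that, for some $\lambda>0$, the least eigenvalue of $Z^TZ/n$ exceeds $\lambda$ with probability tending to one. Then the minimizer of (3) satisfies*
$$\hat\theta-\theta=(Z^TZ)^{-1}Z^Tr^0+o_P(n^{-1/2}),\qquad \|Y-Z\hat\theta-\hat f\|^2=\|r^0\|^2+o_P(n).$$
*If $\Delta=o(n)$, then $r^0$ may be replaced by $\varepsilon$ in both statements.*

So, when $\Delta=o(n)$, the estimator behaves as if $\mu$ were known, however slowly $\hat f$ converges. When $\Delta$ is of order $n$, we do not assume that $\hat f$ converges to anything.

**Corollary 1.** *Suppose that Conditions R and E and the eigenvalue condition of Theorem 2 hold. Suppose that $\log|\mathcal M|$, $\max_M\dim L_M$ and $D$ are all $o(n)$. Then $P(a^T\theta\in J)\to1-\alpha$ in each of the following cases.*

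*(a) The errors have a common variance and $\min_M\|\mu-P_M\mu\|^2=o(n)$.*

*(b) Two treatments are completely randomized in a fixed ratio, $q=1$, and every $L_M$ contains the constant vectors. Also $\min_M\|\mu-P_M\mu\|^2=O(n)$ and $\max_M\|\mu-P_M\mu\|_\infty=o(\sqrt n)$.*

Theorem 2 and Corollary 1 are proved in Appendix B.

Both theorems rest on one observation. Fix a trial value $t$ and select the adjustment using $Y-Zt$. Near the true value, these data carry little information about $Z$, so the contribution of the adjustment to the estimating equation has mean close to zero. This contribution is also monotone in $t$, whatever the class $\mathcal F$. Two ordered random variables with nearly equal means are nearly equal. The contribution is therefore nearly constant in $t$, and we may evaluate it at the true value.

## 4. Application to the analysis of covariance

Suppose that two treatments are completely randomized to equal groups, with $Z_i=\pm1$ and normal errors. Suppose that $\mu$ is a linear combination of an intercept and $s$ covariates, and that AIC is minimized over all $2^s$ subsets. By Theorem 1, the coverage differs from $1-\alpha$ by at most $C(s+1)/n$. For BIC the bound is multiplied by $\log n$.

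With $p$ covariates, possibly $p\gg n$, Corollary 1 permits an AIC search over all subsets of size at most $k$, provided that $k\log p=o(n)$.

The next theorem shows what cannot be improved. We write $Z\circ x$ for the componentwise product.

**Theorem 3.** *Suppose that two treatments are completely randomized to equal groups, $Z_i=\pm1$ and $\varepsilon\sim N(0,\sigma^2I_n)$. Selection is by all-subsets AIC, with the intercept always retained. In (a) and (b), $\mu=\beta_0\mathbf 1+\sum_{j=1}^s\beta_jx_j$, where the $x_j$ are orthonormal and orthogonal to $\mathbf 1$.*

*(a) If $s/n\to\kappa\in(0,1)$ and $\beta_1=\dots=\beta_s=0$, then $P(\theta\in J)\to2\Phi(\zeta\rho)-1$, where*
$$\rho=\frac{v_*}{1-\kappa P(\chi^2_1>2v_*)}<1$$
*and $v_*$ is the unique solution of $v=1-\kappa P(\chi^2_3>2v)$.*

*(b) If $s/n\to0$ and $s/\sqrt n\to\infty$, then $\inf_\beta P(\theta\in J\mid Z)\to0$ in probability.*

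*(c) Let $x_j$ equal $(2,-1,-1)$ on the $j$th of $s$ disjoint triples of units, and zero elsewhere. Consider the model*
$$Y=\beta_0\mathbf 1+\theta Z+\sum_j\beta_jx_j+\sum_j\tau_j\,Z\circ x_j+\varepsilon .$$
*Suppose that every $x_j$ is retained and that AIC selects among the terms $Z\circ x_j$. If $s/n\to0$, $s/\sqrt n\to\infty$ and every $\tau_j=\sigma$, then the naive interval for $\theta$ has coverage tending to zero.*

The proof is given in Appendix C.

In (a), $\rho=1-2\kappa/(e\sqrt\pi)+O(\kappa^2)$, so the order $s/n$ in Theorem 1 is attained. For $\kappa=1/2$, the naive 0.95 interval has limiting coverage about 0.85.

Part (b) shows that the fixed-design criterion and the randomization criterion give opposite answers when $\sqrt n\ll s\ll n$. For most assignments there is a $\beta$ at which the interval fails. But, by Theorem 1, no single $\beta$ makes it fail over the randomization.

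In (c), the covariates are centred, so $2\theta$ is the treatment difference at their mean. Selection among $s$ departures from parallelism therefore fails for some covariates as soon as $s\gg\sqrt n$, even over the randomization.

Smoothness of the errors cannot simply be dropped from Theorem 2. Keep the same randomization, and let $\mu=0$, $\theta=0$ and $\varepsilon_i=\pm1$ with equal probabilities. Let $\mathcal F$ consist of the vectors with at most $k$ nonzero entries, each equal to $\pm2$, where $\sqrt n\ll k\ll n$. Take $c=1$ and $p=0$. Condition F holds. With probability tending to one, each sign of $\varepsilon_iZ_i$ occurs at least $k$ times, and then
$$\min_{\mathcal F}\|Y-tZ-f\|^2=n-2tZ^T\varepsilon+nt^2-4k|t|.$$
Hence $\sqrt n|\hat\theta|\ge2k/\sqrt n\to\infty$.

## 5. Discussion

In Kabaila and Farchione (2010), the design affects the minimum coverage through the norm of a correlation vector $b$. For an F test of the covariates in Section 4, this vector can be identified with the projection of $Z/\sqrt n$ onto the covariates. Under randomization it has mean zero, and its variance in each direction is $O(1/n)$. The proof of Theorem 1 shows that minimizing a criterion does little to align the omitted effects with $b$, although the criterion involves $Z$. Their example with coverage 0.0846 is conditional on the design and concerns a test of parallelism, so it lies outside Theorem 1.

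Several ingredients are classical. Adjusting the responses after subtracting a hypothesized treatment effect is the basis of the randomization inference of Rosenbaum (2002). The convexity in Lemma 1 goes back to Asplund (1969). Monotonicity was combined with contiguity by Jurečková (1969), to prove the asymptotic linearity of rank statistics. The gap between $\chi^2_3$ and $\chi^2_1$ probabilities in Theorem 3(a) corresponds to the search degrees of freedom of Tibshirani (2015). The bias in Theorem 3(c) is of the kind found by Freedman (2008).

Our results do not contain those of Bloniarz et al. (2016), Wager et al. (2016) or Van Lancker et al. (2024), who allow general heterogeneous treatment effects and fit the treatment groups separately. We use model (1) and a joint fit. We also require a global minimizer of the criterion, so stepwise searches are not covered. We have not tried to obtain a numerically useful value of the constant in Theorem 1.

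## Appendix A: Proof of Theorem 1

**Lemma 1.** *The function*
$$\phi(y)=\tfrac12\Big[\|y\|^2-\min_{\mathcal F}\{c(f)\|y-f\|^2+p(f)\}\Big]$$
*is convex. If $f$ attains the minimum at $y$, then $g=y-c(f)(y-f)$ is a subgradient of $\phi$ at $y$.*

*Proof.* Since $c(f)\le1$, $\phi$ is a maximum of convex quadratic functions. The vector $g$ is the gradient of one that attains the maximum at $y$. ∎

We may take $\theta=0$ and $\sigma=1$. Put $\delta=(d+D)/n\ge1/n$. It suffices to consider $\delta\le\delta_0$, for a small constant $\delta_0$. All constants, including those in $O(\cdot)$, depend only on $\alpha$ and $B$.

**Part 1: a monotone estimating function**

Let $P$ be the projection onto $L$. Define
$$z=Z/\sqrt n,\quad b=Pz,\quad \nu=(1-\|b\|^2)^{1/2},\quad H=PY,\quad m=n-d-1.$$
Write $z-b=\nu e$, where $e$ is a unit vector orthogonal to $L$. Put $G=e^T\varepsilon$ and $S^2=\|(I-P)\varepsilon\|^2-G^2$. Then $z,H,G,S$ are independent, $G\sim N(0,1)$ and $S^2\sim\chi^2_m$. By (2), $E\|b\|^2\le B^3\delta$.

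Let $y_u=Y-uz$ and $V_u=\|(I-P)y_u\|^2=S^2+(G-u\nu)^2$. For $h\in L$ and $V>0$, choose $M$ to minimize $c_M\{V+\|(P-P_M)h\|^2\}$, with a fixed rule for ties. Put $w(h,V)=(P-P_M)h$. Comparison with the full model gives
$$\|w(h,V)\|^2\le(e^\delta-1)V\le2\delta V. \tag{4}$$

Define $W_u=z^Tw(H-ub,V_u)$. With $M$ the model chosen for $(H-ub,V_u)$, define
$$U(u)=u+c_Mz^T(I-P_M)y_u=u+c_M(\nu G-u\nu^2+W_u). \tag{5}$$
In the notation of Lemma 1, $U(u)=z^TY-z^Tg$, with $g$ a subgradient at $y_u$. So $U$ is nondecreasing, whichever minimizers are used.

Let $\hat u=\sqrt n\,\hat\theta$. The model $\hat M$ is a minimizer at $u=\hat u$, and $z^T(I-P_{\hat M})y_{\hat u}=0$. Hence
$$U(u)\le\hat u\ \text{ for }u<\hat u,\qquad U(u)\ge\hat u\ \text{ for }u>\hat u. \tag{6}$$

**Part 2: localization**

Since $z$ and $Y$ are independent, (2) and (4) give
$$P(|W_0|>x,\ V_0\le4n)\le2\exp\{-x^2/(16B^3\delta)\}.$$
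The likelihood ratio of $(z,y_u)$ with respect to $(z,Y)$ has second moment $e^{u^2}$. By the Cauchy–Schwarz inequality,
$$P(|W_u|>x,\ V_u\le4n)\le2\exp\{u^2/2-x^2/(32B^3\delta)\}. \tag{7}$$

Fix a small $\eta\le1/20$, depending only on $\alpha$, and take $\delta_0$ small in terms of $\eta$ and $B$. Let $\mathcal G$ consist of 0 and the points $\pm2^j$ with $1\le2^j\le\sqrt n$. Let $\mathcal E$ be the event that
$$\|b\|^2\le\eta,\quad |G|\le\sqrt n/8,\quad m/2\le S^2\le2m,\quad |W_u|\le\eta\max(1,|u|)\ \text{ for all }u\in\mathcal G.$$
The bounds on $G$ and $S$ imply that $V_u\le4n$ on $\mathcal G$. Summing (7) and using Markov's inequality gives $P(\mathcal E^c)=O(\delta)$.

We work on $\mathcal E$. By (5),
$$|U(u)-G|\le5\eta\{\max(1,|u|)+|G|\}\quad\text{for }u\in\mathcal G. \tag{8}$$
Also
$$S^2+(G-\hat u\nu)^2\le \mathrm{RSS}_{\hat M}\le e^\delta S^2, \tag{9}$$
so $|\hat u|<\sqrt n/2$. Apply (6) and (8) at $\pm2^j$, where $j\ge0$ is the least integer with $2^j>|\hat u|$. This gives $|\hat u-G|\le10\eta(1+|\hat u|+|G|)$, and so
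$$|\hat u-G|\le40\eta(1+|G|). \tag{10}$$

**Part 3: reduction to two fixed values of $u$**

The interval fails to cover when $|\hat u|>A$, where
$$A=t(m_{\hat M})(\mathrm{RSS}_{\hat M}/m_{\hat M})^{1/2}\big/\|(I-P_{\hat M})z\|.$$
Put $x=t(m)/\sqrt m$ and $\bar\delta=\delta+\|b\|^2$. We have $m\le m_M\le m+d$, $t(m)=\zeta+O(1/m)$ and $\nu\le\|(I-P_M)z\|\le1$. Together with (9), these show that $A=xS+O(\bar\delta)$ and $\zeta/2\le A\le2\zeta$ on $\mathcal E$.

Let $u_1\ge1$ be a fixed power of two with $u_1\ge4\zeta$. If $\eta$ is small enough then, on $\mathcal E$,
$$U(0)>A\ \Longrightarrow\ \hat u>A\ \Longrightarrow\ U(u_1)>A. \tag{11}$$
For the first implication, (8) and (10) show that $U(0)>\zeta/2$ forces $\hat u>0$, and then (6) applies. The second follows from (6) if $\hat u<u_1$. If $\hat u\ge u_1$, then (10) and (8) give $U(u_1)>2\zeta$.

Now fix $u\in\{0,u_1\}$. On $\mathcal E$, $W_u$ and $A$ are bounded. Solving (5) for $G$ shows that $U(u)>A$ is equivalent to $G+W_u>xS+O(\bar\delta)$.

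We may replace $S$ here by $\sqrt{V_u}$. Indeed, both $xS$ and $x\sqrt{V_u}$ are bounded on $\mathcal E$, so the change matters only for bounded $G$. In that case $x(\sqrt{V_u}-S)=O(1/n)$. Thus, on $\mathcal E$, the event $\{U(u)>A\}$ lies between the two events
$$\{G+W_u>x\sqrt{V_u}\pm C_1\bar\delta\}, \tag{12}$$
for some constant $C_1$.

**Part 4: the probability of (12)**

Let $V=S^2+(G-u)^2$. Given $(z,H,G)$, the laws of $V_u$ and $V$ are translates of the $\chi^2_m$ law, whose density is bounded and unimodal. Their total variation distance is therefore at most $C(1+|G|)\|b\|^2$. So replacing $V_u$ by $V$ throughout (12), including in $W_u$, changes the probability by $O(\delta)$. Write $W=z^Tw(H-ub,V)$.

The pair $(G,V)$ is independent of $(z,H)$. The conditional density $k(g\mid V)$ of $G$ is proportional to
$$e^{-g^2/2}\{1-(g-u)^2/V\}_+^{m/2-1}.$$
For $m/2\le V\le4m$, an event of probability $1-O(\delta)$, this density is uniformly bounded and uniformly Lipschitz in $g$. For such $V$,
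$$P(G+W>x\sqrt V\pm C_1\bar\delta\mid V,z,H)=P(G>x\sqrt V\mid V)+k(x\sqrt V\mid V)\,W+O(W^2+\bar\delta).$$

Hold such a $V$ fixed, and put
$$W'=z^Tw(H,V),\qquad \Lambda=\exp\{-u\,b^T(H-\mu)-u^2\|b\|^2/2\}.$$
A change of measure gives $E(W)=E(W'\Lambda)$ and $E(W^2)=E(W'^2\Lambda)$. Since $z$ is independent of $H$, (2) and (4) give $E(W')=0$, $E(W'^2)=O(\delta)$ and $E(W'^4)=O(\delta^2)$. Also
$$E(\Lambda-1)^2=E\,e^{u^2\|b\|^2}-1=O(\delta).$$
By the Cauchy–Schwarz inequality, $E(W)=E\{W'(\Lambda-1)\}=O(\delta)$ and $E(W^2)=O(\delta)$.

Hence each event in (12) has probability $P(G>x\sqrt V)+O(\delta)$. By the argument preceding (12), this equals $P(G>xS)+O(\delta)=\alpha/2+O(\delta)$. It follows from (11) that $P(\hat u>A)=\alpha/2+O(\delta)$. Replacing $Z$ by $-Z$ gives the same result for $P(\hat u<-A)$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

If the partition in Condition R is random, the conditional expectations below are also conditional on it. None of our bounds depends on the partition. We use $k$ to index blocks.

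**Lemma 2.** *Let $T$ be a subset of the unit ball of $\mathbb R^n$ that, for each $\eta>0$, can be covered by $e^{o(n)}$ balls of radius $\eta$. Let $\xi^{(l)}$ be at most $n$ random vectors with mean zero. Suppose that $|\xi_i^{(l)}|\le\Gamma_k$ for all $l$ and all $i$ in block $k$, and that the $\Gamma_k^2$ are uniformly integrable. Suppose that the variables belonging to different blocks are independent. Then*
$$\max_l\sup_{v\in T}|v^T\xi^{(l)}|=o_P(\sqrt n).$$

*Proof.* Fix $\eta>0$. Form $\xi'^{(l)}$ by multiplying block $k$ of $\xi^{(l)}$ by $1(\Gamma_k\le A)$ and then subtracting the mean. We have
$$\max_l\|\xi^{(l)}-\xi'^{(l)}\|^2\le2B\sum_k\big[\Gamma_k^21(\Gamma_k>A)+E\{\Gamma_k^21(\Gamma_k>A)\}\big].$$
For large $A$, the right side has expectation at most $\eta^2n$.

The entries of $\xi'^{(l)}$ are bounded by $2A$. So replacing $T$ by an $(\eta/A)$-net in $T$, with $e^{o(n)}$ points, changes the supremum for $\xi'^{(l)}$ by at most $2\eta\sqrt n$. At each point $v$ of the net, Hoeffding's inequality gives
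$$P(|v^T\xi'^{(l)}|>\eta\sqrt n)\le2\exp\{-\eta^2n/(8BA^2)\}.$$
Take a union bound and then let $\eta\to0$. ∎

To prove Theorem 2, translate $\mathcal F$ and $\theta$ so that $\mu=0$ and $\theta=0$. Then $Y=\varepsilon$. Put $y_t=\varepsilon-Zt$, and let $g(y)$ be the subgradient of Lemma 1 formed from $f(y)$. Comparison with a point of $\mathcal F$ of norm $O(\sqrt n)$ shows that
$$\|f(y)\|+\|g(y)\|\le C(\|y\|+\sqrt n). \tag{13}$$

**Part 1: consistency**

Apply Lemma 2 to $\varepsilon$ and to the columns of $Z$. Uniformly on $\mathcal F$,
$$|\varepsilon^Tf|+\|Z^Tf\|\le o_P(1)\sqrt n(\sqrt n+\|f\|).$$
Also $Z^T\varepsilon=O_P(\sqrt n)$. By the eigenvalue condition, uniformly in $t$ and $f$,
$$\|y_t-f\|^2=\|\varepsilon\|^2+\{1+o_P(1)\}(\|Zt\|^2+\|f\|^2)+o_P(n).$$
Since $\delta_n\to0$, it follows that $\hat\theta=o_P(1)$. It also follows that $\|f(\varepsilon)\|^2=\Delta+o_P(n)$, and that
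$$\|Y-Z\hat\theta-\hat f\|^2\ \text{ and }\ \|r^0\|^2\ \text{ both equal }\ \|\varepsilon\|^2+\Delta+o_P(n). \tag{14}$$
This proves the second statement of the theorem.

**Part 2: the conditional mean of the assignment**

Let $\|t\|_\infty\le t_0=1/(2qB)$ and define $\bar Z(t)=E(Z\mid y_t)$. Given $y_t$, the blocks of $Z$ remain independent.

Consider a possible value $Z'$ of block $k$, with rows $Z'_i$. Its likelihood, relative to that of the realized value, is
$$\prod_{i\in k}\frac{\pi_i(\varepsilon_i+(Z_i'-Z_i)t)}{\pi_i(\varepsilon_i)}.$$
The logarithm of this ratio lies in $[-\omega,\omega]$, where $\omega=2qB\|t\|_\infty\sum_{i\in k}\Psi_i(\varepsilon_i)$. So the conditional law of the block has density at least $e^{-2\omega}$ with respect to its unconditional law. The two laws are therefore within total variation distance $2\omega$. As $E(Z)=0$,
$$|\bar Z_{ij}(t)|\le\|t\|_\infty\Gamma_k\ \text{ for }i\in k,\qquad\text{where }\Gamma_k=8qB^2\sum_{i\in k}\Psi_i(\varepsilon_i).$$

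Let $\mathcal G$ be the set of points $2^jv$ with $v\in\{-1,1\}^q$, $j\ge0$ and $2^j\le t_0\sqrt n$. For $t\in\mathcal G/\sqrt n$, the columns of $\bar Z(t)/\|t\|_\infty$ satisfy the conditions of Lemma 2. Now $g(y)=cf(y)+(1-c)y$, where $0\le1-c\le\delta_n$. Using Lemma 2 and (13) for the first term, and the Cauchy–Schwarz inequality for the second, we obtain
$$\max_{t\in\mathcal G/\sqrt n}\|\bar Z(t)^Tg(y_t)\|/\|t\|_\infty=o_P(n). \tag{15}$$

For $u=\sqrt n\,t$, define
$$W(u)=-Z^Tg(y_t)/\sqrt n,\qquad N(u)=-\{Z-\bar Z(t)\}^Tg(y_t)/\sqrt n.$$
Conditioning on $y_t$ and using (13), we find that $E\,N(u)=0$ and $E\|N(u)\|^2\le C$. Moreover $N(0)=W(0)$. By (15),
$$W(u)=N(u)+o_P(1)\|u\|_\infty\quad\text{uniformly for }u\in\mathcal G. \tag{16}$$

**Part 3: the use of monotonicity**

By Lemma 1, $W(u)$ is a subgradient of the convex function $u\mapsto\phi(y_{u/\sqrt n})$. Hence
$$X(j,v)=v^T\{W(2^jv)-W(0)\}\ge0.$$
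We claim that
$$\kappa_n=\max_{2^jv\in\mathcal G}2^{-j}X(j,v)=o_P(1). \tag{17}$$

Let $X'(j,v)=v^T\{N(2^jv)-N(0)\}$. By (16), it suffices to prove the corresponding statement for $|X'|$. By Chebyshev's inequality, the terms with $j\ge j_0$ exceed $\eta$ with total probability at most $C4^{-j_0}/\eta^2$.

For a fixed $j$, we have $X'=X+o_P(1)$ with $X\ge0$. So the negative part of $X'$ tends to zero in probability. It is bounded in $L^2$, so it tends to zero in $L^1$. Since $E(X')=0$, it follows that $E|X'|\to0$. This proves (17).

The function
$$K(u)=\phi(y_{u/\sqrt n})-\phi(\varepsilon)-u^TW(0)$$
is convex and nonnegative, and $K(2^jv)\le2^jX(j,v)$. Hence $K\le4^j\kappa_n$ on the cube $\|u\|_\infty\le2^j$, whenever its vertices belong to $\mathcal G$.

Let $\hat u=\sqrt n\,\hat\theta$. Let $\hat g$ be the subgradient of $\phi$ at $y_{\hat\theta}$ formed from $\hat f$, and put $\hat W=-Z^T\hat g/\sqrt n$. Then $\hat W-W(0)$ is a subgradient of $K$ at $\hat u$.

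Take the least $j\ge0$ with $2^{j-1}\ge\|\hat u\|_\infty$. By Part 1, $2^j\le t_0\sqrt n$ with probability tending to one. Apply the subgradient inequality to the steps $\pm2^{j-1}$ from $\hat u$ along each axis. This gives
$$\|\hat W-W(0)\|_\infty\le2^{j+1}\kappa_n=o_P(1)(1+\|\hat u\|).$$

The normal equation $Z^T(y_{\hat\theta}-\hat f)=0$ gives $\hat W=(Z^TZ/n)\hat u-Z^T\varepsilon/\sqrt n$. Also $W(0)=(c^0Z^Tr^0-Z^T\varepsilon)/\sqrt n$, where $c^0=c(f(\varepsilon))\to1$. Therefore
$$(Z^TZ/n)\,\hat u=c^0Z^Tr^0/\sqrt n+o_P(1)(1+\|\hat u\|).$$
By independence, $Z^Tr^0/\sqrt n=O_P(1)$. So $\hat u=O_P(1)$, and the first statement of the theorem follows.

Finally, suppose that $\Delta=o(n)$. Then $\|f(\varepsilon)\|^2=o_P(n)$, and independence gives $Z^Tf(\varepsilon)=o_P(\sqrt n)$. Together with (14), this proves the last statement. ∎

**Part 4: proof of Corollary 1**

Let $d=\max_M\dim L_M$. The set in Condition F lies in the union of $|\mathcal M|$ unit balls of dimension at most $d+1$. For $\eta<1$, it is covered by $|\mathcal M|(3/\eta)^{d+1}=e^{o(n)}$ balls of radius $\eta$. So Condition F holds, with $\delta_n=D/n$.

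Apply Lemma 2 to the union of the unit balls of the $L_M$. This shows that $\max_M\|P_M\varepsilon\|$ and each $\max_M\|P_MZ_j\|$ are $o_P(\sqrt n)$. By (14) and Condition E, $\|r^0\|^2/n$ is bounded away from zero in probability. Theorem 2 now shows that the studentized statistic defining $J$ equals
$$\frac{a^T(Z^TZ)^{-1}Z^Tr^0}{n^{-1/2}\|r^0\|\sqrt{a^T(Z^TZ)^{-1}a}}+o_P(1).$$

In case (a), replace $r^0$ by $\varepsilon$ and apply the Lindeberg central limit theorem conditionally on $Z$.

In case (b), $r^0=(\mu-P_M\mu)+\varepsilon-P_M\varepsilon$ for some random $M$. Its components sum to zero, and $\|r^0\|_\infty=o_P(\|r^0\|)$. For a population with these two properties, the standardized total of a simple random sample of a fixed fraction is asymptotically $N(0,1)$ (Hájek, 1960). Apply this conditionally on $r^0$, noting that the conditional variance of $Z^Tr^0$ is $\|Z\|^2\|r^0\|^2/(n-1)$. ∎

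## Appendix C: Proof of Theorem 3

Take $\sigma=1$, $\theta=0$ and $\beta_0=0$.

For (a) and (b), use $z,b,\nu,G,S$ and $\hat u$ from Appendix A. Put $b_j=x_j^Tz$ and $H_j=x_j^TY\sim N(\beta_j,1)$. By (2), $\max_j|b_j|\le n^{-2/5}$ with probability tending to one, and $\sum b_j^4=O_P(s/n^2)$.

We also have $n\|b\|^2=s+O_P(\sqrt s)$. To see this, generate $Z$ from a uniform random pairing and independent signs. Let $\Pi$ be the projection onto the $x_j$. Given the pairing, $n\|b\|^2=Z^T\Pi Z$ has variance at most $8s$ and mean $s-2\sum_{\text{pairs}}\Pi_{ii'}$. The last sum has expected absolute value at most $\sqrt s$, because the squared entries of $\Pi$ sum to $s$.

We now condition on $Z$. Up to a constant, $n\log R=\min_v(R/v+n\log v)$. Put $\hat v=\mathrm{RSS}_{\hat M}/n$ and $h_v(x)=\min(x^2,2v)$. Then $(\hat u,\hat v)$ minimizes
$$K(u,v)=v^{-1}\Big\{S^2+(G-u\nu)^2+\sum_jh_v(H_j-ub_j)\Big\}+n\log v.$$
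Covariate $j$ is selected if $(H_j-\hat ub_j)^2>2\hat v$, and omitted under the reverse inequality. Also $S^2\le n\hat v\le e^{2s/n}S^2$.

**Part (a)**

With probability tending to one, $|\hat u|\le n$ and $\hat v$ lies in a fixed compact subset of $(0,\infty)$. The sums below have Lipschitz constants in $(u,v)$ bounded by a power of $n$. So exponential inequalities, applied on a grid with polynomially many points, give bounds that are uniform in $(u,v)$.

Let
$$R(u,v)=\sum_j\{h_v(H_j-ub_j)-h_v(H_j)\}.$$
Since $h_v$ is even and nondecreasing on $[0,\infty)$, we have $0\le E\,R\le Cu^2$. Hoeffding's inequality gives $|R-E\,R|\le(1+|u|)\log n$ uniformly, with probability tending to one. The inequality $K(\hat u,\hat v)\le K(0,\hat v)$ then gives $|\hat u|\le C\log n$. Hence $K(\hat u,v)-K(0,v)=O_P(\log^2n)$ uniformly in $v$.

Put $\psi(v)=E\{H_1^21(H_1^2<2v)\}=P(\chi_3^2<2v)$. Uniformly in $v$, $K(0,v)/n$ is within $O_P(n^{-1/2}\log n)$ of a nonrandom function with derivative
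$$\{v-1+(s/n)(1-\psi(v))\}/v^2.$$
Since $0<\psi'<1/2$, the numerator has derivative at least $1/2$. So it has a unique zero $v_n$, and $v_n\to v_*$. It follows that $|\hat v-v_n|\le n^{-1/5}$ with probability tending to one.

For $|u|\le C\log n$ and $|v-v_n|\le n^{-1/5}$, let
$$\xi_j=h_v(H_j-ub_j)-h_v(H_j)+2ub_jH_j1(H_j^2<2v_n).$$
We have $|\xi_j|\le C|ub_j|$. Also $\xi_j$ equals $0$ or $u^2b_j^2$ unless $|H_j|$ is within $Cn^{-1/5}$ of $\sqrt{2v_n}$. So $E(\xi_j^2)\le Cu^2b_j^2n^{-1/5}$. Taylor expansion of the normal density gives $E(\xi_j)=u^2b_j^2\psi(v)+O(|ub_j|^3)$. By Bernstein's inequality, uniformly in this range,
$$v\{K(u,v)-K(0,v)\}=u^2\{\nu^2+\|b\|^2\psi(v)\}-2uT+o_P(1),$$
where $T=\nu G+\sum_jb_jH_j1(H_j^2<2v_n)$.

Both the coefficient of $u^2$ and the variance of $T$ tend to $1-\kappa+\kappa\psi(v_*)=v_*$, and $T$ is asymptotically normal. Thus $\hat u$ converges in distribution to $N(0,1/v_*)$.

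For each $\eta>0$, with probability tending to one, the selected set lies between the two sets $\{j:H_j^2>2v_*\pm\eta\}$. So $m_{\hat M}/n$ and $\|(I-P_{\hat M})z\|^2$ both tend in probability to $w_*=1-\kappa P(\chi_1^2>2v_*)$. The half-width of $J$, multiplied by $\sqrt n$, therefore tends to $\zeta\sqrt{v_*}/w_*$. This proves (a).

**Part (b)**

By Hölder's inequality, $\sum|b_j|\ge\|b\|^3/(\sum b_j^4)^{1/2}$. This tends to infinity in probability, because $s/\sqrt n\to\infty$. Given $Z$, take $\beta_j=\mathrm{sign}(b_j)$. Then $\hat v\to1$, and $\sqrt n$ times the half-width of $J$ tends to $\zeta$. The normal equation is
$$\hat u\Big(1-\sum_{j\in\hat M}b_j^2\Big)=\nu G+\sum_{j\notin\hat M}b_jH_j.$$

Suppose that $|\hat u|\le2\zeta$, so that $\max_j|\hat ub_j|\to0$. Let $H_j'=\mathrm{sign}(b_j)H_j$, which is $N(1,1)$ when $b_j\ne0$. For fixed $\eta>0$, except on an event whose probability tends to zero, the last sum is at least
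$$\sum_j|b_j|\,H_j'\,1(-\sqrt2-\eta\le H_j'<\sqrt2-\eta). \tag{18}$$
For small $\eta$, the mean of (18) is a fixed positive multiple of $\sum|b_j|$, and its variance is bounded. So (18) tends to infinity, while the left side of the normal equation is at most $2\zeta$. Hence $P(|\hat u|\le2\zeta\mid Z)\to0$ in probability, which proves (b).

**Part (c)**

We may take every $\beta_j=0$. If $Z$ is constant on triple $j$, then $Z\circ x_j=\pm x_j$ and this term has no effect on the fit. By Chebyshev's inequality, the set $\mathcal N$ of the other triples has $(3/4+o_P(1))s$ members.

For $j\in\mathcal N$, the residual of $Z\circ x_j$ on $x_j$ is $\pm(4,4,4)/3$, $\pm(2,-1,5)/3$ or $\pm(2,5,-1)/3$. In every case its inner product with $Z$ is $-4/3$. Let $e_j$ be this residual scaled to unit length, and put $H_j=e_j^TY$. Then $Z^Te_j\le-1/2$. Given $Z$, the $H_j$ are independent and normal, with variance 1 and mean either $4/\sqrt3$ or $\sqrt{30}/3$.

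The full model has dimension $o(n)$, and $\mathrm{RSS}_{\hat M}$ is at most $e^{2s/n}$ times its residual sum of squares. So $\hat v\to1$, and the fitted vector is within $o_P(\sqrt n)$ of $E(Y\mid Z)$. Considering the units outside the triples, we see that $\hat\beta_0$ and $\hat\theta$ are $o_P(1)$, and that $J$ has length $O_P(n^{-1/2})$.

Term $j\in\mathcal N$ is selected or omitted according as $\{H_j-e_j^T(\hat\beta_0\mathbf 1+\hat\theta Z)\}^2$ is above or below $2\hat v$. The shift is $o_P(1)$ uniformly in $j$. The bound used in (18) therefore gives, for some $c>0$ and with probability tending to one,
$$\sum_{j\in\mathcal N\setminus\hat M}(Z^Te_j)H_j\le-cs.$$

Let $Q$ be the projection onto the orthogonal complement of all the $x_j$ and the selected $e_j$. Then $Z^TQZ=n-O(s)$. Also $Z^TQ\mathbf 1=O(s)$, because $Z^T\mathbf 1=0$. The normal equation $Z^TQ(Y-\hat\beta_0\mathbf 1-\hat\theta Z)=0$ gives
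$$\{n-O(s)\}\hat\theta=\sum_{j\in\mathcal N\setminus\hat M}(Z^Te_j)H_j+O_P(\sqrt n)+o_P(s).$$
Since $s/\sqrt n\to\infty$, we have $\sqrt n\,\hat\theta\to-\infty$ in probability. This proves (c). ∎

## References

Asplund, E.: Čebyšev sets in Hilbert space. Transactions of the American Mathematical Society 144, 235–240 (1969)

Bellec, P.C., Zhang, C.-H.: Debiasing convex regularized estimators and interval estimation in linear models. Annals of Statistics 51, 391–436 (2023)

Bloniarz, A., Liu, H., Zhang, C.-H., Sekhon, J.S., Yu, B.: Lasso adjustments of treatment effect estimates in randomized experiments. Proceedings of the National Academy of Sciences 113, 7383–7390 (2016)

Chen, Q., Syrgkanis, V., Austern, M.: Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825 (2022)

Freedman, D.A.: On regression adjustments to experimental data. Advances in Applied Mathematics 40, 180–193 (2008)

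Hájek, J.: Limiting distributions in simple random sampling from a finite population. Publications of the Mathematical Institute of the Hungarian Academy of Sciences 5, 361–374 (1960)

Jurečková, J.: Asymptotic linearity of a rank statistic in regression parameter. Annals of Mathematical Statistics 40, 1889–1900 (1969)

Kabaila, P.: On the coverage probability of confidence intervals in regression after variable selection. Australian & New Zealand Journal of Statistics 47, 549–562 (2005)

Kabaila, P., Farchione, D.: The coverage probability of confidence intervals in regression after a preliminary F test. arXiv:1003.2439 (2010)

Kabaila, P., Giri, K.: Upper bounds on the minimum coverage probability of confidence intervals in regression after model selection. Australian & New Zealand Journal of Statistics 51, 271–288 (2009)

Kabaila, P., Leeb, H.: On the large-sample minimal coverage probability of confidence intervals after model selection. Journal of the American Statistical Association 101, 619–629 (2006)

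Rosenbaum, P.R.: Covariance adjustment in randomized experiments and observational studies. Statistical Science 17, 286–327 (2002)

Tibshirani, R.J.: Degrees of freedom and model search. Statistica Sinica 25, 1265–1296 (2015)

Van Lancker, K., Díaz, I., Vansteelandt, S.: Automated, efficient and model-free inference for randomized clinical trials via data-driven covariate adjustment. arXiv:2404.11150 (2024)

Wager, S., Du, W., Taylor, J., Tibshirani, R.J.: High-dimensional regression adjustments in randomized experiments. Proceedings of the National Academy of Sciences 113, 12673–12678 (2016)
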